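\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\def\Rb{\mathbb{R}}
\def\Cb{\mathbb{C}}
\def\Tb{\mathbb{T}}
\def\St{\mathrm{St}}
\def\iSt{\mathrm{iSt}}
\def\iStkn{\mathrm{iSt}(k,n)}
\def\SO{\mathrm{SO}}
\def\Or{\mathrm{O}}
\def\Skew{\mathrm{Skew}}
\def\tr{\mathrm{tr}}
\def\diag{\mathrm{diag}}
\def\Ad{\mathrm{Ad}}
\def\ad{\mathrm{ad}}
\def\Pf{\mathrm{Pf}}
\def\ran{\mathrm{range}}
\def\e{\mathrm{e}}
\def\irm{\mathrm{i}}
\def\RX{\mathcal{R}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cV{\mathcal{V}}
\def\fg{\mathfrak{g}}
\def\fb{\mathfrak{b}}
\def\fc{\mathfrak{c}}
\def\fm{\mathfrak{m}}
\def\fn{\mathfrak{n}}
\def\fr{\mathfrak{r}}
\def\fv{\mathfrak{v}}

\begin{document}

\title{The range of the quasi-geodesic retraction on the indefinite Stiefel manifold}
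\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Range of the quasi-geodesic retraction}
\institute{}
\maketitle

\begin{abstract}
The quasi-geodesic retraction of Tiep, An, Oanh, and Son is defined on the whole tangent space of the indefinite Stiefel manifold $X^TAX=J$. We ask which points it reaches. Quasi-geodesics are geodesics of an indefinite metric, so the Hopf--Rinow theorem gives no answer. For $J=I_k$ and $A$ of any inertia, we prove that a generic point $Y$ is reached from $X$ if and only if $X^TAY$ has positive determinant or a singular value less than one. Hence one step reaches almost all of the connected component of $X$ precisely when $A$ has exactly $k$ positive eigenvalues or fewer than $k$ negative ones. Otherwise it misses an explicit open set. For almost every reachable point, we also find the exact order of growth of the number of quasi-geodesics leading to it. Finally, for arbitrary $A$ and $J$, we show that two steps reach every point of the component.
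\end{abstract}

\section{Introduction}
Let $A\in\Rb^{n\times n}$ be symmetric and nonsingular, and let $J\in\Rb^{k\times k}$ be a symmetric involution. The \emph{indefinite Stiefel manifold}
$$\iStkn=\iSt_{A,J}(k,n):=\{X\in\Rb^{n\times k}\ :\ X^TAX=J\}$$
is the feasible set of several trace minimization principles. One of them describes the linear response eigenvalue problem, in which $J=I_k$ and $A$ is indefinite \cite{TS24}. The geometry of this set has been developed in \cite{LWY26,PG26,Sato26,TAOS25,TS24}, and retractions based on the Cayley transform \cite{TS24}, the polar decomposition \cite{PG26}, and an indefinite QR factorization \cite{TS26} are available. In the indefinite case, these three can break down on some tangent vectors. The \emph{quasi-geodesic retraction} $\RX_X$ of Tiep, An, Oanh, and Son \cite{TAOS25} never does. It sends $Z\in T_X\iStkn$ to $Y(1)$, where $Y(t)$ is the globally defined solution of
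\begin{equation}\label{eq:ode}
\ddot Y+YJ\dot Y^TA\dot Y=0,\qquad Y(0)=X,\quad \dot Y(0)=Z.
\end{equation}
Thus the domain of $\RX_X$ is as large as it can be. Its range, whose points we call \emph{reachable} from $X$, seems not to have been examined.

On the orthogonal Stiefel manifold $\St(k,n)$, the solutions of \eqref{eq:ode} are the geodesics of the Euclidean metric \cite{EAS98}. By the Hopf--Rinow theorem, the whole connected component of $X$ is then reachable, although a formula for the required $Z$ is not to be expected; cf.\ \cite{WL26}. In general, the solutions are the geodesics of the pseudo-Riemannian metric $\tr(JZ_1^TAZ_2)$; see \cite[Subsect.~5.2]{PG26}. For such metrics, completeness does not imply that two points can be joined. The usual variational methods \cite{CS08} do not apply even to the three-dimensional example mentioned next; see \cite[Sect.~3]{BCF12}.

To our knowledge, the indefinite problem has been treated only in three special cases, each under another name. For $k=1$, the manifold is a hyperquadric and the answer is classical \cite{CM62,ONeill83}. For $k=n$, the retraction is the exponential map of an indefinite orthogonal group, which need not be surjective \cite{DH97,Nish83}; on the other hand, two exponentials suffice in any connected Lie group \cite{MS03,Wust03}. For $A=\diag(1,1,-1)$ and $J=I_2$, the manifold is covered by the nonflat factor of G\"odel's universe, in which Candela and S\'anchez \cite{CS00} joined any two points by direct integration. These cases suggest three questions for general sizes: (1) Which points are reachable in one step? (2) In how many ways are they reached? (3) How many steps are needed to reach every point?

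\paragraph{Contribution} For $J=\pm I_k$, every $A$, and all $k<n$, we answer the first two questions up to a set of measure zero (Theorem~\ref{thm:main}). The only generic obstruction is a sign condition on $X^TAY$. When it is absent, the number of solutions of $\RX_X(Z)=Y$ with $\|Z\|\le R$ has the exact order $R^\nu$, with an explicit exponent $\nu$. We have not found this count in the literature even for $\St(k,n)$; for compact symmetric spaces, see \cite{SP22}. An example shows that the exceptional set cannot be dropped. We answer the third question for all $A$ and $J$: two steps always suffice (Theorem~\ref{thm:two}), and one in general does not. For indefinite $J$, we exhibit an open unreachable set when $A$ has enough eigenvalues of each sign, but we do not determine the one-step range.

\paragraph{Outline} Section~\ref{sec:prelim} fixes coordinates and lists the cited tools. The obstruction and the main theorem are presented in Section~\ref{sec:range}. The proof has two parts. In Section~\ref{sec:long}, we show that a point approached by an oscillating quasi-geodesic is, under a generic condition, hit exactly by many others. In Section~\ref{sec:construct}, we construct enough oscillating quasi-geodesics. Section~\ref{sec:two} treats two steps, Section~\ref{sec:examples} contains examples, and Section~\ref{sec:concl} concludes.

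\paragraph{Notation} The numbers of positive and negative eigenvalues of $A$ are $p$ and $q$, and $m:=n-k$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\sigma_{\min}$ is the smallest singular value. For vectors and subspaces of $\Rb^n$, the words orthogonal, positive, negative, inertia, and isometry refer to $\langle x,y\rangle:=x^TAy$. A \emph{boost} is an isometry of a plane of inertia $(1,1)$ with the matrix $\left[\begin{smallmatrix}\cosh\rho&\sinh\rho\\ \sinh\rho&\cosh\rho\end{smallmatrix}\right]$, $\rho\in\Rb$, in an orthonormal basis. We write $\Ad_P\eta:=P\eta P^{-1}$ and $\ad_\xi\eta:=[\xi,\eta]=\xi\eta-\eta\xi$.

\section{Preliminaries}\label{sec:prelim}
For $Z\in T_X\iStkn$, set
$$\Omega:=JX^TAZ,\qquad \xi:=(ZJX^T-XJZ^T)A,\qquad \Psi:=\begin{bmatrix}\Omega&-JZ^TAZ\\ I_k&\Omega\end{bmatrix}.$$
The solution of \eqref{eq:ode} is
\begin{equation}\label{eq:curve}
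Y(t)=[X\;\;Z]\,\e^{t\Psi}\begin{bmatrix}I_k\\0\end{bmatrix}\e^{-t\Omega}=\e^{t\xi}X\e^{-t\Omega}.
\end{equation}
The first expression is proved in \cite[Sect.~4]{TAOS25}. The second, which is familiar for $\St(k,n)$ \cite{HML21}, follows from $\xi[X\;\;Z]=[X\;\;Z]\Psi$.

A substitution $Y\mapsto WYV$, $A\mapsto W^{-T}AW^{-1}$, $J\mapsto V^TJV$, with $W$ nonsingular and $V\in\Or(k)$, preserves \eqref{eq:ode} and changes $X^TAY$ by an orthogonal similarity. Hence we may and do assume that
$$A=\diag(J,D),\qquad X=\begin{bmatrix}I_k\\0\end{bmatrix},$$
where $J=\diag(I_{k_+},-I_{k_-})$ and $D$ is an $m\times m$ matrix of the same form. Replacing $(A,J)$ by $(-A,-J)$ also preserves \eqref{eq:ode}, so $J=-I_k$ needs no separate treatment. Let $\cE:=\ran(X)$ and $\cF:=\cE^\perp$. With respect to $\Rb^n=\cE\oplus\cF$, we write
$$Z=\begin{bmatrix}\Omega\\B\end{bmatrix},\qquad \xi=\begin{bmatrix}2\Omega&-JB^TD\\B&0\end{bmatrix},\qquad Y=\begin{bmatrix}M\\N\end{bmatrix}.$$
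The constraint and the first expression in \eqref{eq:curve} give
\begin{equation}\label{eq:MN}
M^TJM+N^TDN=J,\qquad N(t)=BC(t)\ \text{ for some } C(t)\in\Rb^{k\times k}.
\end{equation}
Let $\fg:=\{\eta:A\eta\in\Skew(n)\}$ be the Lie algebra of the isometry group, and let $\fb$ be its block diagonal part. The map $Z\mapsto\xi$ identifies the tangent space with
$$\fm:=\{\xi\in\fg\ :\ \langle\xi x,y\rangle=0\text{ for all }x,y\in\cF\}.$$
For $\xi\in\fm$, the letter $\Omega$ stands for $\frac12\xi_{11}$.

If $J=I_k$, the first $p$ rows $Y_+$ and the last $q$ rows $Y_-$ of $Y$ satisfy $Y_+=W(I_k+Y_-^TY_-)^{1/2}$ with $W\in\St(k,p)$. So $\iStkn$ is diffeomorphic to $\St(k,p)\times\Rb^{q\times k}$. It is connected if $p>k$. If $p=k$, it has two components, distinguished by the sign of $\det M$.

We will use the following known facts.
\begin{itemize}
\item[(F1)] A set described by polynomial equations, inequalities, and quantifiers over $\Rb$ is semialgebraic. If a semialgebraic subset of $\iStkn$ has empty interior, then its closure is semialgebraic and of lower dimension \cite[Chap.~2]{BCR98}.
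\item[(F2)] In an irreducible complex variety defined over $\Rb$, every real neighborhood of a smooth real point is Zariski dense \cite[Chaps.~2, 3]{BCR98}.
\item[(F3)] Let a family of sets with real parameters be described by one formula as in (F1), in which the real exponential and the restrictions of $\sin$ and $\cos$ to $[0,2\pi]$ may also occur. Then the number of connected components is bounded uniformly over the family \cite{vdDM94}, \cite[Chap.~3]{vdD98}.
\end{itemize}

\section{Reachable points of $\iStkn$}\label{sec:range}
We begin with an obstruction that is valid for any $J$ with $k_+\ge1$. Let $M_+$ be the leading $k_+\times k_+$ block of $M$, and consider the open set
$$\cB_X:=\{Y\in\iStkn\ :\ M^TJM-J\text{ is positive-definite},\ \det M_+<0\}.$$

\begin{proposition}\label{prop:blind}
No point of $\cB_X$ is reachable from $X$. If $p>k_+$ and $q\ge k+k_-$, then $\cB_X$ meets the connected component of $X$.
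\end{proposition}

{\it Proof} Suppose that $Y(1)\in\cB_X$. By \eqref{eq:MN}, $C(1)^TB^TDB\,C(1)$ is negative-definite, and hence so is $B^TDB$. Thus $M(t)^TJM(t)\succeq J$ for all $t$. The leading block of this inequality implies $M_+(t)^TM_+(t)\succeq I$. So $\det M_+(t)$ never vanishes. It equals $1$ at $t=0$, which is a contradiction.

For the second claim, take a small $\varepsilon>0$, $M=(I_k+\varepsilon J)^{1/2}$, and $N$ supported in the negative coordinates of $\cF$ with $N^TDN=-\varepsilon I_k$. This point is close to $X$. Rotate it through the angle $\pi$ in the plane spanned by the first column of $X$ and a positive coordinate vector of $\cF$. The first row of $M$ changes sign, and we arrive in $\cB_X$.
\qed

From here to the end of Section~\ref{sec:construct}, let $J=I_k$ and $k<n$. Then $M=X^TAY$, and $\cB_X$ is given by $\sigma_{\min}(M)>1$ and $\det M<0$. Denote by $a$ and $b$ the numbers of singular values of $M$ that are, respectively, smaller and larger than $1$. Equivalently, $N^TDN$ has $a$ positive and $b$ negative eigenvalues. We call $Y$ \emph{nondegenerate} if $a+b=\min(k,m)$.

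The nondegenerate points form an open dense semialgebraic set. Indeed, they are defined by the nonvanishing of a polynomial, every small $N$ occurs near $X$, and right multiplication by $\Or(k)$ preserves nondegeneracy and permutes the components transitively.

\begin{lemma}\label{lem:span}
Let $Y$ be nondegenerate. Then $\ran[X\;\;Y]$ has inertia $(k+a,b)$ and contains the columns of every quasi-geodesic from $X$ to $Y$. If $Y$ is reachable, then
\begin{equation}\label{eq:star}
\det(X^TAY)>0\qquad\text{or}\qquad\sigma_{\min}(X^TAY)<1.
\end{equation}
\end{lemma}

{\it Proof} Both $N$ and $N^TDN$ have rank $\min(k,m)$, so $\ran(N)$ has inertia $(a,b)$. If $N=BC(1)$, then $\ran(B)=\ran(N)$ because $B$ cannot have a larger rank. This proves the first assertion. If $a=0$, it follows that $M(t)^TM(t)\succeq I_k$ for all $t$, whence $\det M(1)>0$.
\qed

Condition \eqref{eq:star} says that $X$ and $Y$ can be joined by a continuous feasible path whose columns stay in $\ran[X\;\;Y]$. Our main result is that, generically, nothing more is required. To state it, put
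\begin{gather*}
\mathrm{n}(Y,R):=\#\{Z\in T_X\iStkn\ :\ \RX_X(Z)=Y,\ \|Z\|\le R\},\\
\nu:=\Big\lfloor\frac k2\Big\rfloor+\Big\lfloor\frac{k+a}2\Big\rfloor+\Big\lfloor\frac b2\Big\rfloor.
\end{gather*}

\begin{theorem}\label{thm:main}
Let $J=I_k$, $k<n$, and $X\in\iStkn$. There is an open dense semialgebraic subset of $\iStkn$ whose points $Y$ have the following properties.
\begin{itemize}
\item[i)] $Y$ is reachable from $X$ if and only if \eqref{eq:star} holds.
\item[ii)] If \eqref{eq:star} holds, there is $c_1>0$ with $\mathrm{n}(Y,R)\ge c_1R^\nu$ for all large $R$.
\item[iii)] If $Y$ is a regular value of $\RX_X$, there is $c_2$ with $\mathrm{n}(Y,R)\le c_2R^\nu$ for all $R\ge1$. By Sard's theorem, this covers almost every $Y$.
\end{itemize}
\end{theorem}

The proof is completed in Subsection~\ref{sub:proof}. We first record a consequence.

\begin{corollary}\label{cor:dense}
If $p=k$ or $q<k$, then almost every point of the component of $X$ is reachable. Otherwise, the manifold is connected, $\cB_X$ is nonempty, and the unreachable set is the union of $\cB_X$ and a nowhere dense set of measure zero.
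\end{corollary}

{\it Proof} If $p=k$, the component of $X$ is $\{\det M>0\}$. Let $p>k$, and let a nondegenerate $Y$ violate \eqref{eq:star}. Then $\ran(N)$ is negative and of dimension $\min(k,m)$. Since $\cF$ is not negative, this dimension is $k$. Thus $q\ge k$ and $Y\in\cB_X$. Now apply Theorem~\ref{thm:main} and Proposition~\ref{prop:blind}.
\qed

\section{Long quasi-geodesics with a prescribed endpoint}\label{sec:long}
By Lemma~\ref{lem:span}, we can work inside $\ran[X\;\;Y]$. Until Subsection~\ref{sub:proof}, we therefore assume that
\begin{equation}\label{eq:reduced}
1\le m\le k,\qquad D=\diag(I_a,-I_b),\qquad (p,q)=(k+a,b).
\end{equation}
Set $r:=\lfloor p/2\rfloor+\lfloor q/2\rfloor$, so that $\nu=r+\lfloor k/2\rfloor$. The guiding idea of this section, to label the long orbits of an integrable system by lattice points, is classical; see \cite{BT76}, and \cite{FJ12} for integrability on $\St(k,n)$.

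We call $\xi\in\fg$ \emph{oscillatory} if it has exactly $2r$ nonzero eigenvalues, all simple and purely imaginary. Then $\Rb^n$ is the orthogonal sum of $r$ definite planes, which $\e^{t\xi}$ rotates with distinct frequencies, and of $\ker\xi$, whose inertia is $(p\bmod2,\,q\bmod2)$. Let $\fc(\xi)$ be the centralizer of $\xi$ in $\fg$. The connected abelian group $\Tb(\xi):=\exp\fc(\xi)$ consists of the isometries that rotate each of these planes and act on $\ker\xi$ as the identity or as a boost. Moreover,
$$\fg=\fc(\xi)\oplus[\xi,\fg],$$
and we write $\pi_\xi$ for the projection onto the second summand. The planes and the kernel depend continuously on the oscillatory matrix $\xi$. The same terminology is used in any nondegenerate space, in particular for $\Omega\in\Skew(k)$.

Consider a triple $(\xi,P,Q)$ in which $\xi\in\fm$ and $\Omega$ are oscillatory, $P\in\Tb(\xi)$, and $Q\in\Tb(\Omega)$. We call it \emph{stable} if $\Ad_{P^{-1}}-I$ is invertible on $[\xi,\fg]$, if $\Ad_{Q^{-1}}-I$ is invertible on $[\Omega,\Skew(k)]$, and if the operator $\mathcal H:\fb\to\fb$ given by
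$$\mathcal H(\kappa):=\Pi\big[(\Ad_{P^{-1}}-I)^{-1}\pi_\xi\kappa,\ \xi\big]-2\,\diag\Big(\big[(\Ad_{Q^{-1}}-I)^{-1}\pi_\Omega\alpha,\ \Omega\big],\,0\Big)$$
is invertible. Here $\kappa=\diag(\alpha,\beta)$, and $\Pi:\fg\to\fb$ deletes the off-diagonal blocks.

\begin{proposition}\label{prop:lower}
If $(\xi,P,Q)$ is stable and $Y=PXQ^{-1}$, then $\mathrm{n}(Y,R)\ge c_1R^\nu$ for some $c_1>0$ and all large $R$.
\end{proposition}

{\it Proof} For every $\kappa=\diag(\alpha,\beta)\in\fb$, we have
\begin{equation}\label{eq:gauge}
(P\e^\kappa)X(Q\e^\alpha)^{-1}=Y.
\end{equation}
At the origin, the map $(u,\theta)\mapsto\e^uP\e^\theta\e^{-u}$ on $[\xi,\fg]\times\fc(\xi)$ has the invertible derivative $(u,\theta)\mapsto P\big((\Ad_{P^{-1}}-I)u+\theta\big)$. The same holds for $Q$. So, for small $\kappa$,
$$P\e^\kappa=\e^uP\e^\theta\e^{-u},\qquad Q\e^\alpha=\e^vQ\e^\tau\e^{-v},$$
where $u$, $v$, $\theta\in\fc(\xi)$, and $\tau\in\fc(\Omega)$ are smooth functions of $\kappa$ vanishing at $0$. For $\tilde\xi\in\fc(\xi)$, $\tilde\Omega\in\fc(\Omega)$, and $\varepsilon\in\Rb$, consider the equation
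\begin{equation}\label{eq:ift}
\Pi\,\Ad_{\e^u}(\tilde\xi+\varepsilon\theta)-2\,\diag\big(\Ad_{\e^v}(\tilde\Omega+\varepsilon\tau),0\big)=0
\end{equation}
with unknown $\kappa$. For $(\tilde\xi,\tilde\Omega,\varepsilon)=(\xi,\Omega,0)$, it is solved by $\kappa=0$, and the derivative with respect to $\kappa$ at this point is $\mathcal H$. By the implicit function theorem, it has a small solution whenever $\varepsilon$ is small and $(\tilde\xi,\tilde\Omega)$ lies in a small ball $\mathcal W$ around $(\xi,\Omega)$.

The pairs $(\lambda,\omega)\in\fc(\xi)\times\fc(\Omega)$ with $\e^\lambda=P$ and $\e^\omega=Q$ form a translate of a lattice of rank $\nu$. The real span of this lattice contains $(\xi,\Omega)$. Hence, for large $R$, the ball $R\mathcal W$ contains at least $cR^\nu$ such pairs, with $c>0$. For each of them, solve \eqref{eq:ift} with $(\tilde\xi,\tilde\Omega,\varepsilon)=(\lambda,\omega,1)/R$ and set
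$$\hat\xi:=\Ad_{\e^u}(\lambda+\theta),\qquad\hat\Omega:=\Ad_{\e^v}(\omega+\tau).$$
Equation \eqref{eq:ift} says that $\hat\xi\in\fm$ and $\hat\xi_{11}=2\hat\Omega$. Moreover, $\e^{\hat\xi}=P\e^\kappa$ and $\e^{\hat\Omega}=Q\e^\alpha$. By \eqref{eq:curve} and \eqref{eq:gauge}, the tangent vector $Z$ corresponding to $\hat\xi$ satisfies $\RX_X(Z)=Y$, and its norm is $O(R)$.

It remains to see that different pairs give different vectors. The frequencies of $\xi$ are positive and distinct, and $(\lambda+\theta)/R$ is close to $\xi$. So the spectrum of $\hat\xi$ determines the frequency of $\lambda+\theta$ in each invariant plane of $\xi$. Since $\theta$ is small and $\e^\lambda=P$, this determines $\lambda$. In the same way, $\hat\Omega$ determines $\omega$.
\qed

Next, we show that stability is generic. After complexification the inertia of $A$ plays no role, so that this can be checked for $A=I_n$, where positivity is available.

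\begin{proposition}\label{prop:stable}
Let $\xi\in\fm$ be oscillatory and $P\in\Tb(\xi)$. If $pq$ is odd, assume also that $\ker\xi\not\subset\cF$. Then $(\xi,P,\e^\Omega)$ is a limit of stable triples.
\end{proposition}

{\it Proof} If $k=1$, then $n=2$, and the three operators in the definition of stability act on zero spaces. So let $k\ge2$.

\emph{Step 1: an irreducible variety.} Let $\fv:=\fm$ if $pq$ is even, and let $\fv:=\{\eta\in\fm:\Pf(A\eta)=0\}$ if $pq$ is odd, where $\Pf$ is the Pfaffian. The spectrum of an element of $\fg$ is invariant under $\mu\mapsto-\mu$ and $\mu\mapsto\bar\mu$. Therefore, all elements of $\fv$ near $\xi$ are oscillatory.

We claim that the complexification $\fv_\Cb$ is irreducible and smooth at $\xi$. Only odd $pq$ needs an argument. The derivative of the Pfaffian at $\xi$ is a nonzero multiple of $\eta\mapsto\langle\eta z_1,z_2\rangle$, where $z_1,z_2$ is a basis of $\ker\xi$. This functional is nonzero on $\fm$ because $\ker\xi\not\subset\cF$. Next, congruence of $A\eta$ by $\diag(W_1,W_2)\in\mathrm{GL}_k(\Cb)\times\mathrm{GL}_m(\Cb)$ multiplies the Pfaffian by $\det W_1\det W_2$. As this group is connected, it multiplies each irreducible factor by some $(\det W_1)^i(\det W_2)^j$ with integers $i,j$. The choice $W_1=cI_k$, $W_2=I_m$ sends $(\Omega,B)$ to $(c^2\Omega,cB)$, so $i\ge1$ for every factor. Hence there is only one factor.

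\emph{Step 2: a positive operator.} Consider the following Zariski open conditions on a point of $\fv_\Cb$, which we again denote by $\xi$:
\begin{itemize}
\item[(1)] $\xi$ is regular semisimple, i.e., the eigenvalue $0$ of $\ad_\xi$ has the least possible algebraic multiplicity $\lfloor n/2\rfloor$;
\item[(2)] $\Omega$ has simple spectrum;
\item[(3)] no nonzero element of $\fb_\Cb$ commutes with $\xi$.
\end{itemize}
Where (1) and (2) hold, the operator on $\fb_\Cb$ given by
$$\mathcal L_\xi(\kappa):=\Pi\pi_\xi\kappa+2\,\diag(\pi_\Omega\alpha,0)$$
is a rational function of $\xi$ without poles. We show that it is invertible somewhere. Conjugation by $\diag(I_p,\irm I_q)$ identifies all these complex objects with their counterparts for $A=I_n$. So we take $A=I_n$ for the rest of this step, keeping the equation $\Pf=0$ if it was present.

The given oscillatory matrix shows that (1) can be satisfied. For (2) and (3), choose a real $\Omega$ with simple spectrum and a vector $w\in\ran(\Omega)$ with a nonzero component in each of its invariant planes. If $m=1$, let $B=w^T$. If $m\ge2$, let $B$ have rank $m-1$, with $w$ an eigenvector for a simple eigenvalue of $B^TB$. For even $n$, the resulting $\xi$ is singular, since it annihilates $\ker\Omega\times\{0\}$ in the first case and $\{0\}\times\ker B^T$ in the second. Thus $\xi\in\fv$. Suppose that a real $\diag(\alpha,\beta)\in\fb$ commutes with $\xi$. Then $\beta B=B\alpha$, and $\alpha$ commutes with $\Omega$ and $B^TB$. This gives $\alpha w=0$ and then $\alpha=0$. Now $\beta B=0$, so the skew-symmetric matrix $\beta$ has rank at most one and vanishes.

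The real points are Zariski dense in $\fv_\Cb$, because the Pfaffian has degree one in each of its variables. By irreducibility, some real point satisfies (1), (2), and (3) together. There, $\Pi$, $\pi_\xi$, and $\pi_\Omega$ are orthogonal projections for the Frobenius inner product, and (3) gives
$$\tr\big(\kappa^T\mathcal L_\xi(\kappa)\big)=\|\pi_\xi\kappa\|_F^2+2\|\pi_\Omega\alpha\|_F^2>0\qquad\text{for }0\ne\kappa\in\fb.$$

\emph{Step 3: conclusion.} Return to the original $A$. By Steps 1 and 2 and (F2), an arbitrarily small change of $\xi$ within $\fv$ makes $\Omega$ oscillatory and $\mathcal L_\xi$ invertible. The new group $\Tb(\xi)\times\Tb(\Omega)$ contains a point close to the original $(P,\e^\Omega)$. On this connected group, stability is the nonvanishing of an analytic function, as one sees by clearing denominators in $\det\mathcal H$. At the point $(\e^{\varepsilon\xi},\e^{-\varepsilon\Omega})$, the first two conditions of stability hold for small $\varepsilon>0$, and $\varepsilon\mathcal H\to\mathcal L_\xi$ as $\varepsilon\to0$. So the function is not identically zero, and the stable points are dense in the group.
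\qed

\section{Construction of oscillatory quasi-geodesics}\label{sec:construct}
We must now approximate a given $Y$ by points $PX\e^{-\Omega}$ of the kind covered by Proposition~\ref{prop:stable}. The subspace $\ran(Y)$ is obtained from $\cE$ by $a$ rotations and $b$ boosts. We handle the boosts first. The starting observation is that their effect on $\cE$ is also produced by the reflection in the subspace halfway along, and that a reflection is, up to parity, a product of rotations through $\pi$.

\subsection{Replacing boosts by rotations}
Let $b\le d\le k$, and let $\cV'=\cE'\oplus\cF'=\Rb^d\oplus\Rb^b$ carry the form $A'=\diag(I_d,-I_b)$. Define $\fg'$, $\fb'$, and $\fm'$ as before. With respect to the nondegenerate form $\tr(\xi\eta)$ on $\fg'$, the complement $\fb'^\perp$ consists of the elements with zero diagonal blocks. These are symmetric matrices. Consequently,
\begin{equation}\label{eq:noimag}
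\text{no nonzero element of $\fb'^\perp$ has purely imaginary spectrum.}
\end{equation}
Let $G$ be a product of boosts with parameters $\rho_1,\dots,\rho_b>0$, where the $j$th boost acts on the $j$th coordinates of $\cE'$ and $\cF'$.

\begin{lemma}\label{lem:core}
For every $U\in\SO(k)$, there exist $\Omega\in\Skew(k)$, $\xi'\in\fm'$, and an isometry $P'=G\,\diag(L,H)$, with $L\in\SO(d)$ and $H\in\Or(b)$, such that
\begin{itemize}
\item[i)] $\e^\Omega=U^T\diag(I_{k-d},L)$;
\item[ii)] $\xi'_{11}=2\Omega'$, where $\Omega'$ is the trailing $d\times d$ block of $\Omega$;
\item[iii)] $(\xi',P')$ is a limit of pairs $(\xi_j',P_j')$ with $\xi'_j\in\fm'$ oscillatory and $P'_j\in\Tb(\xi'_j)$.
\end{itemize}
\end{lemma}

{\it Proof} \emph{Case 1: $bd$ is even or $b=d$.} Put $\cV_+:=G^{1/2}\cE'$ and $\cV_-:=G^{1/2}\cF'$. The reflection
$$\Sigma:=G^{1/2}A'G^{-1/2}=GA'$$
equals $\pm I$ on $\cV_\pm$. We have $\cF'=\{v+\Gamma v:v\in\cV_-\}$, where $\Gamma:\cV_-\to\cV_+$ has the singular values $\gamma_j=\tanh(\rho_j/2)\in(0,1)$. A skew-adjoint operator $\xi_+\oplus\xi_-$ on $\cV_+\oplus\cV_-$ lies in $\fm'$ if and only if
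\begin{equation}\label{eq:pull}
\langle\xi_-v,w\rangle=-\langle\xi_+\Gamma v,\Gamma w\rangle\qquad\text{for all }v,w\in\cV_-.
\end{equation}
Thus $\xi_+$ is free and determines $\xi_-$, and these operators form a linear space $\mathfrak s\subset\fm'$ of dimension $d(d-1)/2$. Their spectra are purely imaginary. By \eqref{eq:noimag}, the map $\xi'\mapsto\xi'_{11}$ from $\mathfrak s$ to $\Skew(d)$ is injective, hence bijective.

Let $\xi_+$ rotate the planes of consecutive singular vectors of $\Gamma$ with frequencies $\lambda_j$, $2j\le d$. Then $\xi_-$ has the frequencies $\gamma_{2j-1}\gamma_{2j}\lambda_j$, $2j\le b$. For suitable $\lambda_j$, all these numbers are distinct and positive. On $\mathfrak s$, being oscillatory is the nonvanishing of a discriminant. So the oscillatory elements are dense in $\mathfrak s$.

For an oscillatory $\eta\in\mathfrak s$, we choose an element of $\Tb(\eta)$ as follows.
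\begin{itemize}
\item If $b$ is even, take $\Sigma$.
\item If $b$ is odd and $d$ is even, take $-\Sigma$.
\item If $b=d$ is odd, then $\eta$ is singular, and so is its square block $\eta_{12}$. Thus $\ker\eta$ contains some $z\in\cF'\setminus\{0\}$. Take $\Sigma S_z$, where $S_z$ is the reflection along $z$. On $\ker\eta$, this is a product of two reflections along negative vectors, hence a boost. On the other invariant planes, it is $\pm I$.
\end{itemize}
In each case, the chosen element has the form $G\,\diag(L,H)$ with $H\in\Or(b)$, where $L=\pm I_d\in\SO(d)$ does not depend on $\eta$. Choose $\Omega$ by i), then $\xi'\in\mathfrak s$ by ii), and approximate $\xi'$ by oscillatory elements of $\mathfrak s$. Along a subsequence the matrices $H$ converge, which gives iii).

\emph{Case 2: $b$ and $d$ are odd, and $d\ge b+2$.} Here we select $P'$ by minimization. Let $\cC$ be the set of isometries $P$ of $\cV'$ that admit an invariant orthogonal decomposition
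$$\cV'=\cV_+\oplus\cK\oplus\cV_-$$
with inertias $(d-1,0)$, $(1,1)$, and $(0,b-1)$, such that $P^2=-I$ on $\cV_+$, $P$ is a boost on $\cK$, and $P=-I$ on $\cV_-$. The three spectra lie in $\{\pm\irm\}$, $(0,\infty)$, and $\{-1\}$. So the three spectral projectors converge along any convergent sequence in $\cC$, and $\cC$ is closed. It lies in the identity component of the isometry group.

\emph{Step 1: transversality.} Fix $P\in\cC$, and let $\zeta\in\fg'$ generate the boosts of $\cK$. The map $\Phi(\eta,s):=\e^\eta P\e^{s\zeta}\e^{-\eta}$ takes $\fg'\times\Rb$ into $\cC$. Its derivative at the origin has the range $P\fr$, where $\fr:=(\Ad_{P^{-1}}-I)\fg'+\Rb\zeta$. The complement $\fn:=\fr^\perp$ consists of the elements that commute with $P$ and are orthogonal to $\zeta$, that is,
$$\fn=\{\xi_+\oplus0\oplus\xi_-\in\fg'\ :\ \xi_+\text{ commutes with }P|_{\cV_+}\}.$$
By \eqref{eq:noimag}, $\fn\cap\fb'^\perp=\{0\}$, so $\fr+\fb'=\fg'$. Hence $(\eta,s)\mapsto\Phi(\eta,s)\cE'$ is a submersion at the origin into the manifold of positive $d$-dimensional subspaces, which is connected. It follows that $\{P\cE':P\in\cC\}$ is open in that manifold. It is also closed, because $\cC$ is closed and the stabilizer $\Or(d)\times\Or(b)$ of $\cE'$ is compact. Therefore,
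$$\cC_G:=\{P\in\cC\ :\ P\cE'=G\cE'\}$$
is nonempty and compact. Its elements have the form $G\,\diag(L,H)$ with $L\in\SO(d)$.

\emph{Step 2: minimization.} Among all $P'=G\,\diag(L,H)\in\cC_G$ and $\Omega\in\Skew(k)$ satisfying i), take a pair with minimal $\|\Omega\|_F$. Use the notation of Step 1 with $P=P'$. By the submersion property, for each $\kappa=\diag(\alpha,\beta)\in\fr\cap\fb'$ there is a smooth curve in $\cC_G$ through $P'$ with velocity $P'\kappa$. The geodesic $\e^{t\Omega}$, $0\le t\le1$, is a shortest path in $\SO(k)$ from $I_k$ to the corresponding curve $U^T\diag(I_{k-d},L)$. The first variation formula gives $\tr(\Omega'\alpha)=0$. Thus
$$\diag(2\Omega',0)\in(\fr\cap\fb')^\perp=\fn+\fb'^\perp.$$
In other words, some $\xi'=\xi_+\oplus0\oplus\xi_-\in\fn$ lies in $\fm'$ and satisfies ii).

\emph{Step 3: separating the frequencies.} By dimension and inertia, the intersection $\cF'\cap(\cV_+\oplus\cK)$ is a line $\Rb f$. Hence
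\begin{equation}\label{eq:graph}
\cF'=\Rb f\oplus\{v+\Gamma v+\Delta v\ :\ v\in\cV_-\}
\end{equation}
for some linear maps $\Gamma:\cV_-\to\cV_+$ and $\Delta:\cV_-\to\cK$. Let $y$ be the component of $f$ in $\cV_+$. An element of $\fn$ lies in $\fm'$ if and only if it satisfies \eqref{eq:pull} and
\begin{equation}\label{eq:side}
\xi_+y\perp\ran(\Gamma).
\end{equation}

We claim that some skew-adjoint $\xi_+$ that commutes with $P'$ and satisfies \eqref{eq:side} has simple spectrum. Regard $\cV_+$ as a complex inner product space in which $P'$ is multiplication by $\irm$. We need a skew-Hermitian matrix whose eigenvalues have distinct nonzero moduli. If $y=0$, there is no constraint. Otherwise, since $\dim\cV_+\ge b+1$, we can pick $0\ne x\in\cV_+$ that is orthogonal, in the real sense, to $y$ and to $\ran(\Gamma)$. It suffices to have $\xi_+y\in\Rb x$. In a suitable unitary basis, $y$ is a real multiple of $(1,0,\dots,0)^T$ and $x=(\irm x_1,x_2,0,\dots,0)^T$ with real $x_1,x_2$. If $x\in\Cb y$, a diagonal matrix works. Otherwise $x_2\ne0$, and we take the direct sum of $\left[\begin{smallmatrix}\irm x_1&-x_2\\x_2&\irm\delta\end{smallmatrix}\right]$, with a generic real $\delta$, and a generic imaginary diagonal matrix. This proves the claim. The constraints on $\xi_+$ are linear, so an arbitrarily small change of our $\xi_+$ gives it simple spectrum while preserving them.

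Fix this new $\xi_+$, which is nonsingular. Vary $\Gamma$ in the linear space of maps satisfying \eqref{eq:side}, and define $\xi_-$ by \eqref{eq:pull}. On $\cV_+\cap(\xi_+y)^\perp$, the skew form $\langle\xi_+\cdot,\cdot\rangle$ has rank at least $d-3\ge b-1=\dim\cV_-$. Hence every skew-adjoint $\xi_-$ is obtained in this way. By the discriminant argument, an arbitrarily small change of $\Gamma$ makes $\eta:=\xi_+\oplus0\oplus\xi_-$ oscillatory. Since $P'$ commutes with $\eta$ and is a boost on $\ker\eta=\cK$, we have $P'\in\Tb(\eta)$.

The form $\langle\eta\,\cdot,\cdot\rangle$ vanishes on the subspace given by \eqref{eq:graph} with the new $\Gamma$. That subspace is close to $\cF'$, so an isometry $W$ close to the identity maps it onto $\cF'$. The pairs $(\Ad_W\eta,\Ad_WP')$ obtained in this way prove iii).
\qed

\subsection{Adding the rotations}
We return to the setting \eqref{eq:reduced}. The $a$ rotations are run at a very high frequency, which decouples them from the rest.

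\begin{proposition}\label{prop:dense}
Every nondegenerate $Y$ satisfying \eqref{eq:star} is a limit of points $PXQ^{-1}$ with $(\xi,P,Q)$ stable.
\end{proposition}

{\it Proof} By a singular value decomposition and a change of coordinates fixing $X$, we may assume that $M=\diag(\sigma_1,\dots,\sigma_k)U$ with $U\in\Or(k)$. We order the singular values so that $\sigma_j<1$ for $j\le a$, $\sigma_j>1$ for $a<j\le m$, and $\sigma_j=1$ for $j>m$. By \eqref{eq:MN}, the first $m$ columns of $NU^T$ form an orthogonal basis of $\cF$, and the others vanish. After normalization, we take them as the coordinate vectors $f_1,\dots,f_m$ of $\cF$. Let $e_1,\dots,e_k$ be the columns of $X$. We obtain the CS-type decomposition
$$Y=G_0GXU.$$
Here $G_0$ rotates the planes spanned by $e_j,f_j$ for $j\le a$, and $G$ boosts these planes for $a<j\le m$. If $\det U=-1$, then \eqref{eq:star} forces $a\ge1$. In that case, we add $\pi$ to the first rotation angle and change the sign of the first row of $U$. So we may assume that $U\in\SO(k)$.

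Apply Lemma~\ref{lem:core} with $d=k-a$ to the space $\cV'$ spanned by the $e_j$ and $f_j$ with $j>a$. Extending its isometries by the identity, we get $Y=G_0P'X\e^{-\Omega}$. Only an approximation of $Y$ is required. By iii), after a small change of $\xi'$, $P'$, and the block $\Omega'$, we may therefore assume that $\xi'$ is oscillatory, $P'\in\Tb(\xi')$, and still $\xi'_{11}=2\Omega'$.

Let $\Lambda:=\diag(1,\dots,a)$, and let $\xi_s\in\fm$ have the blocks $2\Omega$ and $B=\diag(s\Lambda,\xi'_{21})$. Then $\xi_s=s\zeta+\xi_0$, where $\zeta$ vanishes on $\cV'$ and rotates the first $a$ planes with the frequencies $1,\dots,a$. We show that $\xi_s$ is oscillatory for large $s$.

Since $\xi_s/s=\zeta+O(1/s)$, the matrix $\xi_s$ has $2a$ simple eigenvalues of order $s$, and their invariant planes converge to the first $a$ planes. The spectral projector $E_s$ for the remaining eigenvalues satisfies $E_s=E+O(1/s)$, where $E$ is the orthogonal projector onto $\cV'$. From $\zeta E=E\zeta=0$, we obtain
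$$E_s\xi_sE_s=E_s\xi_0E_s+s(E_s-E)\zeta(E_s-E)\longrightarrow E\xi_0E=\xi'.$$
So each nonzero eigenvalue of $\xi'$ is a limit of simple eigenvalues of $\xi_s$, and the corresponding invariant planes converge. All the eigenvalues found so far are purely imaginary, by the symmetry $\mu\mapsto-\bar\mu$ of the spectrum. Finally, split a vector as $(x_0,x',y_0,y')$ with $x_0,y_0\in\Rb^a$. It lies in $\ker\xi_s$ if and only if
$$x_0=0,\qquad(x',y')\in\ker\xi',\qquad s\Lambda y_0=2\Omega_{12}x',$$
where $\Omega_{12}$ is the upper right $a\times d$ block of $\Omega$. Thus $\ker\xi_s$ has the same dimension as $\ker\xi'$ and converges to it. This accounts for all eigenvalues, and $\xi_s$ is oscillatory.

If $pq$ is odd, then $\ker\xi'$ contains a positive vector, so $\ker\xi_s\not\subset\cF$. By the convergence of the planes and the kernel, there are $P_s\in\Tb(\xi_s)$ with $P_s\to G_0P'$. It remains to apply Proposition~\ref{prop:stable} to $(\xi_s,P_s,\e^\Omega)$.
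\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:proof}
We now drop the assumption \eqref{eq:reduced}. Let $\mathcal O$ be the open semialgebraic set of nondegenerate points satisfying \eqref{eq:star}. For $Y\in\mathcal O$, the space $\ran[X\;\;Y]$ has the form \eqref{eq:reduced} in suitable coordinates. Let $\mathcal Y\subset\mathcal O$ consist of the points that equal $PXQ^{-1}$ for a stable triple of this space.

The set $\mathcal Y$ is semialgebraic by (F1). To see this, note that $\Tb(\xi)$ consists of the isometries commuting with $\xi$ whose restriction to $\ker\xi$ has only positive eigenvalues. Moreover, $\mathcal Y$ is dense in $\mathcal O$ by Proposition~\ref{prop:dense}, because a small change of $Y$ within $\ran[X\;\;Y]$ does not alter this space. By (F1), the closure of $\mathcal O\setminus\mathcal Y$ has lower dimension. We remove it from the set of nondegenerate points. On the remaining open dense set, Lemma~\ref{lem:span} and Proposition~\ref{prop:lower} give i) and ii).

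For iii), Lemma~\ref{lem:span} allows us to assume \eqref{eq:reduced} again. Every $\xi\in\fg$ has at most $r$ eigenvalues with positive imaginary part. This is clear if $pq$ is even, since then $r=\lfloor n/2\rfloor$. If $pq$ is odd, then $\det\xi=-\Pf(A\xi)^2\le0$, so $\xi$ has a real eigenvalue and the bound follows as well. Let $\lambda(Z)\in\Rb^\nu$ list the $r$ largest imaginary parts of the eigenvalues of $\xi$ and the $\lfloor k/2\rfloor$ largest ones of $\Omega$. For $\ell\in\mathbb Z^\nu$, put
$$\mathcal Z_\ell:=\{Z\ :\ \RX_X(Z)=Y,\ \lambda(Z)-2\pi\ell\in[0,2\pi)^\nu\}.$$
By Hermite interpolation, $\e^\xi$ and $\e^{-\Omega}$ are semialgebraic functions of $Z$ and of the exponentials of the eigenvalues. On $\mathcal Z_\ell$, these exponentials are expressed through the real exponential and the sine and cosine of $\lambda_j(Z)-2\pi\ell_j\in[0,2\pi)$. Treating $\ell$ as a real parameter in this description, we see from (F3) that the number of components of $\mathcal Z_\ell$ is bounded independently of $\ell$. If $Y$ is a regular value, all solutions are isolated, so $\#\mathcal Z_\ell$ is bounded too. Only $O(R^\nu)$ of the sets $\mathcal Z_\ell$ meet the ball $\|Z\|\le R$, which proves iii).
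\qed

\section{Two quasi-geodesic steps on $\iStkn$}\label{sec:two}
In this section, $J$ is arbitrary and $k\le n$. We first move inside a compact submanifold and then leave it in a normal direction. This follows the pattern of Mostow's fibration of a homogeneous space \cite{Most55}. However, the curves \eqref{eq:curve} carry the extra factor $\e^{-t\Omega}$, and we need an estimate showing that it cannot cancel the growth of $\e^{t\xi}$.

In the coordinates of Section~\ref{sec:prelim}, let $\mathcal S$ be the connected component containing $X$ of
$$\{X'\in\iStkn:AX'=X'J\}=\{X'\in\St(k,n):AX'=X'J\}.$$

\begin{lemma}\label{lem:proper}
Let $X'\in\mathcal S$, let $Z\in T_{X'}\iStkn$ satisfy $AZ=-ZJ$, and let $Y=\RX_{X'}(Z)$. Then $\e^{\|Z\|}\le2\|Y\|^2$. If $Y^TY=I_k$, then $Z=0$.
\end{lemma}

{\it Proof} Under these assumptions, the matrices in \eqref{eq:curve} are $\Omega=X'^TZ$ and $\xi=ZX'^T+X'Z^T$, and both are symmetric. Since $J\Omega J=-\Omega$ and $A\xi A=-\xi$, their largest eigenvalues are $\|\Omega\|$ and $\|\xi\|$.

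Let $\Omega v=\omega v$ with $\|v\|=1$, and put $x:=X'v$. Then $\|x\|=1$ and $x^T\xi x=2\omega$. Jensen's inequality yields
\begin{equation}\label{eq:jensen}
\|Yv\|^2=\e^{-2\omega}\,x^T\e^{2\xi}x\ge\e^{2\omega},
\end{equation}
with equality only if $\xi x=2\omega x$. Thus $\|Y\|\ge\e^{\|\Omega\|}$, and $\|\e^\xi X'\|=\|Y\e^\Omega\|\le\|Y\|^2$.

Next, $\xi X'=Z+X'\Omega$ gives $(\xi X')^T\xi X'=Z^TZ+3\Omega^2$, so $\|Z\|\le\|\xi\|$. We may assume that $\xi\neq0$. Let $\xi w=\|\xi\|w$ with $\|w\|=1$. Then
$$\|\xi\|=2(Z^Tw)^TX'^Tw\le2\|\xi\|\,\|X'^Tw\|.$$
Hence $\|\e^\xi X'\|\ge\e^{\|\xi\|}\|X'^Tw\|\ge\frac12\e^{\|Z\|}$, which proves the bound.

If $Y^TY=I_k$, then $\Omega=0$, and equality holds in \eqref{eq:jensen} for every unit vector $v$. So $Z=\xi X'=0$.
\qed

\begin{theorem}\label{thm:two}
For any $A$ and $J$, and any $X,Y$ in the same connected component of $\iStkn$, there exist $Z_1\in T_X\iStkn$ and $Z_2\in T_{X'}\iStkn$, where $X'=\RX_X(Z_1)$, such that $Y=\RX_{X'}(Z_2)$.
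\end{theorem}

{\it Proof} The set $\mathcal S$ is a component of the fixed set of the Euclidean isometry $X'\mapsto AX'J$ of $\St(k,n)$. It is therefore a compact totally geodesic submanifold. If $AZ=ZJ$, then \eqref{eq:curve} coincides with the Euclidean geodesic of $\St(k,n)$. By the Hopf--Rinow theorem, every $X'\in\mathcal S$ is reachable from $X$.

The involution $Z\mapsto AZJ$ splits $T_{X'}\iStkn$ into $T_{X'}\mathcal S$ and the space of vectors with $AZ=-ZJ$. The latter spaces form a vector bundle over $\mathcal S$ whose total space has the dimension of $\iStkn$. The map $(X',Z)\mapsto\RX_{X'}(Z)$ sends this bundle into the component of $X$. By Lemma~\ref{lem:proper}, it is proper, and $(X,0)$ is the only preimage of $X$. The splitting shows that its derivative at this point is invertible. So its degree modulo $2$ is one, and it is onto the component.
\qed

\section{Examples}\label{sec:examples}
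\paragraph{The orthogonal Stiefel manifold} For $A=I_n$ and $k<n$, a generic pair has $a=\min(k,n-k)$ and $b=0$. Thus, for almost every $Y$, the number of Euclidean geodesics of length at most $R$ from $X$ to $Y$ has the exact order $R^\nu$ with
$$\nu=\lfloor k/2\rfloor+\min(k,\lfloor n/2\rfloor).$$

\paragraph{Lorentzian constraints} Let $q=1$, $J=I_k$, and $n\ge3$. For $k=1$, condition \eqref{eq:star} reads $X^TAY>-1$, and we recover the unreachable region of de Sitter space \cite{CM62}. By Corollary~\ref{cor:dense}, no such region remains in the component of $X$ once $k\ge2$.

For $k=2$ and $n=3$, this component is the bundle of oriented orthonormal frames of the hyperbolic plane. On its universal cover, the metric $-\tr(Z^TAZ)=\|B\|_F^2-\|\Omega\|_F^2$ becomes
$$\mathrm{d}x^2+\e^{2x}\mathrm{d}y^2-2(\mathrm{d}\varphi+\e^x\mathrm{d}y)^2.$$
This is the nonflat factor of G\"odel's metric; cf.\ \cite{RS98}. In this one case, \cite{CS00} shows that every point of the component is reachable, and Theorem~\ref{thm:main} adds that the count is almost always quadratic. The manifolds with $p=k$ are higher-dimensional analogues.

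\paragraph{The exceptional set} Let $J=I_k$ and $D=\diag(I_q,-I_q)$ with $1\le q<k$. By Corollary~\ref{cor:dense}, almost every point is reachable. We claim that a point $Y$ with
$$M=-I_k,\qquad N^TDN=0,\qquad\mathrm{rank}\,N=q$$
is not. Suppose that $Y=\e^\xi X\e^{-\Omega}$. Then $Y^TA\xi Y=2\Omega$, which says that $K:=N^TDB$ is symmetric. Also, $\langle\xi\cdot,\cdot\rangle$ vanishes on $\e^\xi\cF=\ran(Y)^\perp=\{(N^TDf,f):f\in\Rb^m\}$. This gives
$$2N\Omega N^T-NB^T+BN^T=0.$$
Multiplying on the left by $N^TD$ yields $KN^T=0$. Hence $K^2=0$ and $K=0$. Since $\ran(N)$ is its own orthogonal complement in $\cF$, it contains $\ran(B)$, and so $B^TDB=0$. It follows that $M=\e^\Omega$ and $N=B\big(\int_0^1\e^{2t\Omega}\,\mathrm{d}t\big)\e^{-\Omega}$. But $\e^\Omega=-I_k$ makes the integral vanish, which contradicts $N\ne0$. Thus the word ``almost'' cannot be removed from Corollary~\ref{cor:dense}.

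\paragraph{Discussion} In the linear response eigenvalue problem, $J=I_k$ and $p=q=n/2$. For $k<n/2$, the open set $\cB_X$ is nonempty for every $X$. Minimizing $f\circ\RX_X$ over one fixed tangent space, instead of $f$ over the manifold, can therefore change the infimum. This does not happen if $f$ is continuous and invariant under right multiplication by $\Or(k)$, as trace costs are. Indeed, changing the sign of a column if necessary makes $\det(X^TAY)$ positive for generic $Y$. For general $f$, Theorem~\ref{thm:two} shows that one change of the base point is enough.

\section{Conclusions}\label{sec:concl}
For definite $J$, we determined the range of the quasi-geodesic retraction up to a set of lower dimension, together with the growth of its fibers over almost all points. Generically, a quasi-geodesic from $X$ to $Y$ exists as soon as a continuous feasible path exists within the span of their columns. For every $A$ and $J$, two steps reach the whole connected component. Two questions are left open: the generic one-step range for indefinite $J$, and whether every point of the component is reachable when $J=I_k$ and $p=k$.

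\end{document}
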